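\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\EH}{\textsc{ExtremeHunter}}

\title{Extreme bandits without Fr\'echet approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In extreme bandits, a learner samples several heavy-tailed sources sequentially and is rewarded with the largest value it observes. Carpentier and Valko bounded the \emph{extreme regret} of their algorithm \EH{} by approximating the law of a maximum with a Fr\'echet distribution. In this paper, we give a one-page proof of their theorem that uses no such approximation and never evaluates an expected maximum. A one-line recursion bounds the extreme regret of any learner by an affine function of its expected numbers of pulls, and a crude count of these pulls is then enough. The proof gives an explicit leading constant and allows several optimal arms.
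\end{abstract}

\section{Introduction}
\label{sec:intro}

When we monitor several sources for an outburst, as in network intrusion detection, only the largest observation matters. \emph{Extreme bandits} model this task under \emph{limited feedback}: in each round, the learner sees only the source that it chooses. For heavy-tailed sources, Carpentier and Valko~\cite{cv} proposed the \EH{} algorithm. Their main theorem gives a polynomial rate at which its regret becomes negligible relative to the reward of the best source.

In classical bandits, linearity of expectation turns a bound on the number of suboptimal pulls into a regret bound. A maximum is not linear, and most of the analysis in~\cite{cv} is spent on this obstacle. It estimates the rewards of the oracle and of the learner separately, and precisely enough for their leading terms to cancel.

We subtract first. At each level $x$, we compare the probabilities that the oracle and the learner see nothing above $x$. Their difference telescopes over the rounds, so that each pull can be charged a \emph{fixed price}, as in classical bandits. These prices also show that the theorem tolerates polynomially many suboptimal pulls. Such a weak bound on the pulls follows from the monotonicity and the continuity of the algorithm's index.

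\section{Learning model}
\label{sec:model}

There are $K$ \emph{arms} and $n$ rounds. The samples $X_{k,t}\ge0$ are independent, and $X_{k,t}$ has distribution function $P_k$. In round $t$, the learner selects an arm $I_t$ on the basis of its past observations and observes $X_{I_t,t}$. Its reward after $t$ rounds is $G_t=\max_{s\le t}X_{I_s,s}$, with $G_0=0$. We write $T_{k,t}$ for the number of pulls of arm $k$ before round $t$, and $T_k$ for its number of pulls in all $n$ rounds.

\begin{definition}[\cite{cv}]\label{def:regret}
The expected extreme regret is
\[
\E[R_n]=\E[G_n^*]-\E[G_n],\qquad\text{where}\quad
\E[G_n^*]=\max_{k\le K}\E\Big[\max_{t\le n}X_{k,t}\Big].
\]
\end{definition}

\section{Heavy-tailed arms}
\label{sec:tails}

We work under the same semi-parametric assumption as~\cite{cv}.

\begin{definition}\label{def:sop}
Let $\alpha,\beta,C,C'>0$. We call $P$ an $(\alpha,\beta,C,C')$-second order Pareto distribution if
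\[
\left|1-P(x)-Cx^{-\alpha}\right|\le C'x^{-\alpha(1+\beta)}\qquad\text{for all }x>0.
\]
\end{definition}

Each $P_k$ is $(\alpha_k,\beta_k,C_k,C')$-second order Pareto with $\alpha_k>1$, and the learner knows a number $b$ with $0<b\le\min_k\beta_k$. The parameters of the heaviest tail are
\[
\alpha^*=\min_k\alpha_k,\qquad C^*=\max\{C_k:\alpha_k=\alpha^*\}.
\]
An arm is \emph{optimal} if $(\alpha_k,C_k)=(\alpha^*,C^*)$, and \emph{suboptimal} otherwise. We let $*$ denote any one optimal arm.

\begin{remark}\label{rem:star}
One could instead let $*$ be an arm that attains the maximum in Definition~\ref{def:regret}. Integrating $\frac12\min(1,ns)\le1-(1-s)^n\le\min(1,ns)$ over $x$, with $s=1-P_k(x)$, shows that $\E[\max_{t\le n}X_{k,t}]$ is of order $n^{1/\alpha_k}$. For large $n$, such an arm therefore has tail index $\alpha^*$, and the choice of convention can only affect the constant $L$ in~\eqref{eq:cv} below.
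\end{remark}

\section{Related work}
\label{sec:related}

Extreme bandits were first studied in parametric models, under the name of max $k$-armed bandits~\cite{cs,ss}. The result that we reprove is Theorem~2 of~\cite{cv}. Its original proof rests on four auxiliary results: a Fr\'echet approximation for the law of a maximum (Lemma~3 there), an expansion of the expected maximum (Theorem~1), a version of this expansion restricted to a likely event (Lemma~2), and a quantitative perturbation bound for the index (Lemma~1). We use none of them. Achab et al.~\cite{achab} follow the same route with a sharper expansion, and obtain a better rate when a single arm has the smallest tail index. Distribution-free algorithms are analyzed in~\cite{baudry,bhatt}.

Three earlier works come close to our Lemma~\ref{lem:price}. Baudry et al.~\cite[Proposition~2]{baudry} distill the argument of~\cite{cv} into a general decomposition for a single dominating arm. Applying it requires estimates of a difference of two expected maxima and of a truncated expected maximum. Rezaei Balef et al.~\cite[Proposition~4.1]{balef} give a bound in terms of expected numbers of pulls, but for bounded rewards. Achab et al.~\cite[Section~5]{achab} relate extreme bandits to a classical bandit whose rewards are censored below a threshold, without deducing a bound on the extreme regret.

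Several of our ingredients are borrowed. The favorable event of Step~1 is that of~\cite{cv}, and a cut-off of the same form as in Step~4 appears in their Fr\'echet approximation. Step~2 is the usual optimism argument~\cite{auer}, in a coarser form than in~\cite{cv}. The recursion of Step~3 is an adaptive version of the familiar telescoping of a difference of two products, as in hybrid arguments. Our contribution is to show that this recursion can replace the whole extreme value analysis.

\section{Extreme Hunter}
\label{sec:algo}

In this section, we recall the algorithm of~\cite{cv} and state the theorem. Set
\[
\delta=\frac{\exp(-\log^2 n)}{2nK},\qquad N=\max\big(A\log(n)^{2(2b+1)/b},\,N_2\big),
\]
and define the confidence widths
\[
B_1(T)=D\sqrt{\log(1/\delta)}\;T^{-b/(2b+1)},\qquad
B_2(T)=E\sqrt{\log(T/\delta)}\,\log(T)\,T^{-b/(2b+1)}.
\]
The positive constants $A,N_2,D,E$ depend only on $(\alpha_k,C_k)_k$, $C'$, and $b$. The algorithm is supplied with estimators $\tilde h_k(T)$ and $\tilde C_k(T)$, computed from $T$ samples of arm $k$, with the following property. For each $N\le T\le n$ and for $T$ i.i.d.\ samples from $P_k$, each of the inequalities
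\begin{equation}\label{eq:conf}
\big|\tilde h_k(T)-1/\alpha_k\big|\le B_1(T),\qquad
\big|\tilde C_k(T)-C_k\big|\le B_2(T)
\end{equation}
holds with probability at least $1-\delta$. This property belongs to the specification of the algorithm~\cite[Equations~(2)--(4)]{cv}, which takes the estimators and the constants from Carpentier and Kim~\cite{ck1,ck2}. As in~\cite{cv,achab}, we take it as given. We import no other result.

For $c>0$, let
\[
V(c,h)=(nc)^h\,\Gamma(1-h)\quad\text{if }h<1,\qquad V(c,h)=+\infty\quad\text{if }h\ge1.
\]
In round $t$, \EH{} pulls an arm with the largest \emph{index}
\[
B_{k,t}=
\begin{cases}
+\infty&\text{if }T_{k,t}\le N,\\[2pt]
V\big(\tilde C_k(T)+B_2(T),\ \tilde h_k(T)+B_1(T)\big)&\text{if }T=T_{k,t}>N.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let each arm $k$ be $(\alpha_k,\beta_k,C_k,C')$-second order Pareto, with $\alpha_k>1$ and $\beta_k\ge b>0$. There is a constant $Q$, depending only on $(\alpha_k,C_k)_k$, $C'$, and $b$, such that for $n\ge Q$, \EH{} satisfies
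\begin{equation}\label{eq:main}
\E[R_n]\le\Big(1+\frac{C^*+3C'}{\alpha^*-1}\Big)\,n^{1/((b+1)\alpha^*)}.
\end{equation}
In particular, with $L=(C^*)^{-1/\alpha^*}\big(1+\frac{C^*+3C'}{\alpha^*-1}\big)$,
\begin{equation}\label{eq:cv}
\E[R_n]\le L(nC^*)^{1/\alpha^*}\Big(\tfrac Kn\log(n)^{(2b+1)/b}+n^{-\log(n)(1-1/\alpha^*)}+n^{-b/((b+1)\alpha^*)}\Big).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:cv} is Theorem~2 of~\cite{cv}, as displayed at the end of their Section~6. It follows from~\eqref{eq:main} because its third term alone equals the right-hand side of~\eqref{eq:main}. Note that $L$ depends neither on $K$ nor on the suboptimal arms. Note also that several arms may be optimal, a case in which the gap used in the original proof is zero.

Our method is not limited to this rate. Under the additional assumption of~\cite{achab}, it gives the following bound, which plays no role in the proof of Theorem~\ref{thm:main}.

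\begin{proposition}[proved in the appendix]\label{prop:sharp}
If moreover $\alpha_k>\alpha^*$ for all $k\ne*$, then for $n$ large enough,
\[
\E[R_n]\le\Big(\frac{K(N+1)}{n}+\exp(-\log^2n)\Big)\,\E[G_n^*].
\]
\end{proposition}

This is $\cO(Nn^{1/\alpha^*-1})$. For comparison, Theorem~2 of~\cite{achab}, which uses a polynomially small $\delta$, gives $\cO(Nn^{1/\alpha^*-1}+n^{1/\alpha^*-b})$.

\section{Analysis}
\label{sec:analysis}

In this section, we prove~\eqref{eq:main}. We write
\[
\alpha=\alpha^*,\qquad m=n^{1/(1+b)}.
\]
\emph{Step~1} fixes the event on which the confidence intervals hold. \emph{Step~2} shows that at most $m$ pulls are suboptimal in expectation. \emph{Step~3} assigns a price to each pull, and \emph{Step~4} adds up the prices. All limits below concern deterministic functions of $n$ and of $(\alpha_k,C_k)_k$, $C'$, and $b$. Hence ``for large $n$'' always means $n\ge Q$, with $Q$ as in the theorem.

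\paragraph{Step 1: The favorable event.}
The successive observations from arm $k$, continued with fresh samples after round $n$, are i.i.d.\ with law $P_k$. Let $\xi$ be the event that~\eqref{eq:conf} holds for the first $T$ of them, for all $k\le K$ and $N\le T\le n$. By a union bound, $\P(\xi^c)\le2nK\delta=\exp(-\log^2n)\le1/n$ for $n\ge3$.

\paragraph{Step 2: A crude count of the suboptimal pulls.}
Since $\Gamma$ decreases on $(0,1]$, the function $V$ is nondecreasing in both variables on $\{c\ge1/n,\ h\ge0\}$. For large $n$, we thus have on $\xi$, in every round $t$,
\begin{equation}\label{eq:index}
B_{*,t}\ge V(C^*,1/\alpha),\qquad
B_{k,t}\le V\big(C_k+2B_2(T),\,1/\alpha_k+2B_1(T)\big)\ \text{ if }T=T_{k,t}>N.
\end{equation}
Let $\varepsilon$ be the largest value of $2B_1(T)$ and $2B_2(T)$ over $\sqrt m\le T\le n$. Then $\varepsilon=\cO\big(m^{-b/(4b+2)}\log^2n\big)$, so $\varepsilon\to0$ and $n^\varepsilon\to1$. For a suboptimal arm $k$, the continuity of $c^h\,\Gamma(1-h)$ at $(C_k,1/\alpha_k)$ gives
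\[
\lim_{n\to\infty}\frac{V(C_k+\varepsilon,\,1/\alpha_k+\varepsilon)}{V(C^*,1/\alpha)}=
\begin{cases}
0&\text{if }\alpha_k>\alpha,\\
(C_k/C^*)^{1/\alpha}&\text{if }\alpha_k=\alpha.
\end{cases}
\]
Both limits are less than $1$, and $\sqrt m>N$ for large $n$. So for large $n$, on $\xi$, a suboptimal arm with $T_{k,t}\ge\sqrt m$ has $B_{k,t}<B_{*,t}$ and is not pulled. Therefore, for large $n$,
\begin{equation}\label{eq:count}
\sum_{k\text{ suboptimal}}\E[T_k]\le K(\sqrt m+1)+n\,\P(\xi^c)\le m.
\end{equation}

\paragraph{Step 3: The price of a pull.}
Let $F(x)=\min_kP_k(x)$.

\begin{lemma}\label{lem:price}
For any learner, any nonnegative arms with finite means, and any $u\ge0$,
\[
\E[R_n]\le u+\sum_{k\le K}\E[T_k]\int_u^\infty\big(P_k(x)-F(x)\big)\,dx.
\]
\end{lemma}

\begin{proof}
Fix $x\ge0$ and let $q_t=\P(G_t\le x)$. Given the past and $I_t$, the sample observed in round $t$ has law $P_{I_t}$. Since $P_{I_t}\ge F$,
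\begin{equation}\label{eq:rec}
q_t=\E\big[\mathbf 1\{G_{t-1}\le x\}\,P_{I_t}(x)\big]\le F(x)\,q_{t-1}+\E\big[P_{I_t}(x)-F(x)\big].
\end{equation}
We iterate from $q_0=1$ and use $F\le1$. For every arm $j$, this gives
\[
\P(G_n\le x)-P_j(x)^n\le q_n-F(x)^n\le\sum_{k\le K}\E[T_k]\big(P_k(x)-F(x)\big).
\]
The integral of the left-hand side over $x\ge0$ is $\E[\max_{t\le n}X_{j,t}]-\E[G_n]$. We bound the integrand by $1$ for $x\le u$ and by the right-hand side for $x>u$, and take the maximum over $j$.
\end{proof}

\paragraph{Step 4: Bound on the regret.}
We take $u=m^{1/\alpha}$. For large $n$, we have $u\ge1$ and $C_kx^{-\alpha_k}\le C^*x^{-\alpha}$ for all $k$ and all $x\ge u$. For such $x$, the error term in Definition~\ref{def:sop} is, for every arm, at most $C'x^{-\alpha(1+b)}\le C'\frac mn x^{-\alpha}$, because $u^{-\alpha b}=m^{-b}=m/n$. Hence
\[
1-F(x)\le\big(C^*+C'\tfrac mn\big)x^{-\alpha},\qquad
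1-P_k(x)\ge\big(C^*-C'\tfrac mn\big)x^{-\alpha}\ \text{ for optimal }k.
\]
Thus $P_k(x)-F(x)$ is at most $2C'\frac mnx^{-\alpha}$ for an optimal arm, and at most $(C^*+C')x^{-\alpha}$ for any arm. There are at most $n$ optimal pulls and, by~\eqref{eq:count}, at most $m$ suboptimal pulls in expectation. Lemma~\ref{lem:price} gives
\[
\E[R_n]\le u+\Big(n\cdot2C'\frac mn+m\,(C^*+C')\Big)\int_u^\infty x^{-\alpha}\,dx
=\Big(1+\frac{C^*+3C'}{\alpha-1}\Big)u,
\]
where we used $mu^{-\alpha}=1$. Since $u=n^{1/((b+1)\alpha)}$, this is~\eqref{eq:main}, and Theorem~\ref{thm:main} is proved.\qed

\appendix
\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Since $N\ge A\log(n)^{2(2b+1)/b}$ and $\log(T)\,T^{-b/(2b+1)}$ is eventually decreasing, both widths are $\cO(\log\log n/\log n)$ uniformly over $N<T\le n$. By~\eqref{eq:index}, for large $n$ and on $\xi$, an arm $k$ with more than $N$ pulls has a finite index, which is at most $n^{1/\alpha_k+o(1)}$. For $k\ne*$, this is less than $V(C^*,1/\alpha^*)$. So on $\xi$, the first $r=K(\lfloor N\rfloor+1)\le n$ rounds are shared equally among the arms, and all later rounds go to arm $*$. Hence $\P(I_t\ne*)\le\exp(-\log^2n)$ for $t>r$.

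Fix $x\ge0$ and let $p=P_*(x)$. The equality in~\eqref{eq:rec} gives $q_t\le p\,q_{t-1}+(1-p)\,\P(I_t\ne*)$, and so
\[
q_n-p^n\le\sum_{t=1}^np^{n-t}(1-p)\,\P(I_t\ne*)\le\Big(\frac rn+\exp(-\log^2n)\Big)(1-p^n).
\]
The last inequality holds because the weights $p^{n-t}(1-p)$ are nondecreasing in $t$ and sum to $1-p^n$. By Remark~\ref{rem:star}, arm $*$ attains the maximum in Definition~\ref{def:regret} for large $n$. Integrating over $x\ge0$ gives the claim.
\end{proof}

\end{document}
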